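\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,indentfirst,dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Threshold Regularization for Inverse Problems\\ under a Finite Variance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Oracle inequalities for non-monotonic filters in linear inverse problems, such as the one proved by Rochet, rest on sub-Gaussian noise. We show that independent errors with a finite variance are enough. Our estimator thresholds the least squares coefficients at levels computed from robust residuals. It satisfies Rochet's inequality with leading constant one and with the logarithmic constant that is optimal for Gaussian noise. The only condition on the signal holds as soon as the oracle bound is below a fixed level. We prove that this level has the right order and that uncorrelated errors would not suffice. A second estimator, under the same assumptions, replaces $\log n$ by the complexity of the oracle model, which removes the logarithm for dense models in mildly ill-posed problems.
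\end{abstract}

\noindent\textbf{Keywords}: Inverse problems; oracle inequalities; thresholding; heavy tails\\
\noindent\textbf{Subject Class. MSC}: 62G05, 62G08, 62G35

\section{Introduction}

A signal $x_0$ is to be estimated from $n$ noisy values of its image under a linear operator,
$$ y = A_n x_0+\varepsilon, \qquad A_n x=(Ax(t_1),\dots,Ax(t_n))'. $$
In the singular basis of $A_n$, the least squares solution gives each coefficient $x_i$ of the signal up to an error $\eta_i$, whose variance $\sigma_i^2$ grows as the singular values decay. Filter methods damp the unreliable coefficients, see \cite{CGPT}. The best binary filter keeps the set $m^*=\{i: x_i^2\ge\sigma_i^2\}$, which is unknown and need not be an interval.

Rochet \cite[Theorem 3.1]{Rochet} proved that a hard thresholding estimator $\hat x$ imitates the corresponding oracle $\hat x_{m^*}$:
\begin{equation}\label{target}
\E\|\hat x-x^\dagger\|^2\le \E\|\hat x_{m^*}-x^\dagger\|^2+(K_1\log n+K_2)\sum_{i\in m^*}\sigma_i^2+\frac{K_3}{n},
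\end{equation}
where $x^\dagger$ is the identifiable part of $x_0$. His assumption, called A1, is that $\Prob(\eta_i^2>t\sigma_i^2)\le Ke^{-t/\beta}$ for all $i$ and $t$, with $\beta$ known. He obtains $K_1=12\beta$, which is at least $24$ for Gaussian noise, and a constant $K_2$ that grows like $\log\|x^\dagger\|$. Since $\varepsilon$ is a linear function of the $\eta_i$, A1 forces every measurement error to be sub-Gaussian. Laplace, Poisson and Student errors are excluded.

Inequalities of this type go back to Donoho and Johnstone \cite{DJ}, and later work has sharpened the remainder while keeping light tails. For Gaussian noise, Golubev \cite{Golubev} identified the optimal penalty for equal variances. Cavalier and Rei\ss\ \cite{CR} treated unequal variances, at the cost of a factor $2$ in the penalty. Johnstone and Paul \cite{JP} obtained exact rates for polynomially ill-posed problems, and Abramovich, De Canditiis and Pensky \cite{ADP} obtained a leading constant one by aggregation. Weighted losses under sub-Gaussian noise are studied in \cite{LMR}.

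Less is known for heavy tails. The performance of fixed thresholds then depends on the tails \cite{AH}, and model selection or averaging under moment conditions \cite{Baraud,Peng} pays a polynomial price in the number of models. Median binning \cite{BCZ} gives optimal rates in direct regression, under conditions on the error density. Penalized Huber regression \cite{SZF} gives sub-Gaussian deviation bounds up to constants, under restricted eigenvalue conditions. We know of no result that yields \eqref{target} for an ill-posed operator from second moments.

In this paper we prove \eqref{target} for independent errors with finite variance. They need not be symmetric or identically distributed, and nothing is assumed on the decay of the singular values. The constant $K_1$ is arbitrarily close to $4$, which cannot be improved even for Gaussian noise, and $K_2,K_3$ depend neither on the signal nor on the law of the errors. The inequality holds whenever its right-hand side is below a level of order $\min\{1,\sigma^2/\kappa^2\}$, where $\sigma^2$ is the error variance and $\kappa$ bounds the evaluation functionals $x\mapsto Ax(t_j)$. Thus A1 is exchanged for independence and a smallness condition, and we show that neither can be omitted.

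The method has two steps. We first recover the noise vector itself, in the maximum norm and up to a small fraction of $\sigma$, as the fixed point of a contraction built from trimmed sums. We then use these residuals to give each coefficient a random threshold. It exceeds the noise with sub-Gaussian confidence, although its mean square is essentially that of the Gaussian threshold. Several ingredients are borrowed. The sub-Gaussian behavior of trimmed sums, and the use of the contraction principle for truncated variables, are found in Lugosi and Mendelson \cite{LM}. Penalty levels computed from residuals were used for the Lasso in \cite{BCCH}, under higher moments. Our exponential bound is a truncated form of an inequality of Delyon \cite{Delyon}, used in the manner of Catoni \cite{Catoni}.

Section \ref{setting} fixes the notation. Section \ref{selection} presents the estimator, its oracle inequalities and the lower bounds. In Section \ref{weights} we reduce the logarithmic factor under the same assumptions. All proofs are in the Appendix.

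\section{Problem setting}\label{setting}

Let $\mathcal X$ be a Hilbert space and $A_n:\mathcal X\to\mathbb R^n$, $n\ge3$, a bounded surjective linear operator. We observe $y=A_nx_0+\varepsilon$, where $\varepsilon$ is centered with covariance $\sigma^2I$ and $\sigma>0$ is known. We put $\xi=\varepsilon/\sigma$. The coordinates of $z\in\mathbb R^n$ are written $z(j)$. The Euclidean product, Euclidean norm and maximum norm are $z\cdot z'$, $|z|_2$ and $|z|_\infty$.

As in \cite{Rochet}, singular values $b_1\ge\dots\ge b_n>0$ refer to the normalized product $n^{-1}z\cdot z'$. Thus
$$ A_n\phi_i=\sqrt n\,b_i\,u_i,\qquad i=1,\dots,n, $$
where $(\phi_i)$ is an orthonormal basis of $(\ker A_n)^\perp$ and $(u_i)$ is a Euclidean orthonormal basis of $\mathbb R^n$. The target is $x^\dagger=\sum_ix_i\phi_i$, with $x_i=\langle x_0,\phi_i\rangle$. If $A_n^\dagger$ is the Moore--Penrose inverse, the coefficients of $y^\dagger=A_n^\dagger y$ are
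$$ y_i^\dagger=x_i+\eta_i,\qquad \eta_i=\sigma_i\,u_i\cdot\xi,\qquad \sigma_i^2=\frac{\sigma^2}{nb_i^2}. $$
A filter $\lambda\in\mathbb R^n$ defines the estimator $\hat x(\lambda)=\sum_i\lambda_iy_i^\dagger\phi_i$. When $\lambda$ is the indicator of a model $m\subset\{1,\dots,n\}$, we write $\hat x_m$. Its risk is
$$ R(m)=\sum_{i\notin m}x_i^2+V(m),\qquad V(m)=\sum_{i\in m}\sigma_i^2, $$
and is smallest at $m^*$.

With heavy tails, the influence of a single observation matters. We measure it by
$$ \kappa=\sup_{\|x\|\le1}|A_nx|_\infty\qquad\text{and}\qquad h_N=\max_j\sum_{i\le N}u_i(j)^2 . $$
If $A$ is an integral operator on $L^2$ with kernel $k$, then $\kappa\le\sup_t\|k(t,\cdot)\|_{L^2}$ for every $n$ and every design. The number $h_N$ is the largest leverage of the spectral cut-off at $N$. Since $A_nx_0=\sigma\sum_ix_iu_i/\sigma_i$, we have $\kappa^2=\sigma^2\max_j\sum_iu_i(j)^2/\sigma_i^2$, and therefore
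\begin{equation}\label{deloc}
h_N\le\kappa^2\sigma_N^2/\sigma^2 .
\end{equation}
So the singular vectors attached to small variances are automatically spread over many design points.

\section{Non-ordered variable selection under finite variance}\label{selection}

\subsection{Threshold regularization}

Fix $\theta\in(0,1]$ and put $\rho=1+\theta$ and $q=\lceil5\log n\rceil$. The symbol $C_\theta$ denotes constants that depend only on $\theta$. Choose $N\le n$ such that
\begin{equation}\label{lev}
120\,q\,h_N\le\theta^2,
\end{equation}
and let $H=\sum_{i\le N}u_iu_i'$.

The ordinary residuals $(I-H)y$ may be far from $\varepsilon$ in the maximum norm, because $H$ spreads a large error over the other design points. We correct them by taking the extreme terms out of each sum $\sum_jH_{lj}\xi(j)$. For $z\in\mathbb R^n$, let
$$ \Gamma(z)=\max_{|J|\le q}\sum_{j\in J}z(j)+\min_{|J|\le q}\sum_{j\in J}z(j), $$
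and let $T(z)$ be the vector whose $l$-th coordinate is $\Gamma\big((H_{lj}z(j))_{j\le n}\big)$. The \textit{robust residuals} $\hat\xi$ are defined by
\begin{equation}\label{fixed}
\hat\xi=\sigma^{-1}(I-H)y+T(\hat\xi).
\end{equation}
By Lemma \ref{residuals}, $T$ is a contraction of ratio at most $1/4$. Hence \eqref{fixed} has a unique solution, which is found by iteration from any starting point. Each step requires $n$ sorts.

Next, consider the Huber function
$$ \chi(w)=w^2/6\ \text{ if }|w|\le3,\qquad \chi(w)=|w|-3/2\ \text{ if }|w|>3 . $$
Given weights $L_1,\dots,L_N\ge0$, set $s_i=\sqrt{2L_i+2\log(5/\theta)}$ and
\begin{equation}\label{tau}
\hat\tau_i=\rho^2\Big(\frac{5s_i}{6}+\frac1{s_i}\sum_{j=1}^n\chi\big(s_iu_i(j)\hat\xi(j)\big)\Big).
\end{equation}
Our estimator is
\begin{equation}\label{est}
\hat x=\sum_{i\le N}\operatorname{sign}(y_i^\dagger)\,\big(|y_i^\dagger|-\sigma_i\hat\tau_i\big)_+\,\phi_i .
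\end{equation}
For Gaussian errors and small $\theta$, the second term in \eqref{tau} is close to $s_i/6$, so $\hat\tau_i$ is close to $s_i$. A large error raises the thresholds of the coefficients that it contaminates.

\subsection{Oracle inequalities}

We make one assumption on the noise beyond Section \ref{setting}.\\

B1. The errors $\varepsilon(1),\dots,\varepsilon(n)$ are independent.

\begin{theorem}\label{main}
Assume \emph{B1}. Let
$$ r^2=\min\Big\{1,\frac{\theta^2\sigma^2}{720\,\kappa^2}\Big\},\qquad N=\#\{i:\sigma_i^2\log n\le r^2\}, $$
and $L_i=\max\{\log(n^2\sigma_i^2),0\}$. Then \eqref{lev} holds. For every signal such that
\begin{equation}\label{small}
\sum_{i>N}x_i^2\le r^2,
\end{equation}
the estimator \eqref{est} satisfies
$$ \E\|\hat x-x^\dagger\|^2\le\E\|\hat x_{m^*}-x^\dagger\|^2+\big(4(1+\theta)^7\log n+C_\theta\big)\sum_{i\in m^*}\sigma_i^2+\frac{11}{n}. $$
\end{theorem}

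Remark 1. Condition \eqref{small} holds whenever $R(m^*)+V(m^*)\log n\le r^2$. Indeed, we then have $\sum_i\min\{x_i^2,\sigma_i^2\log n\}\le r^2$, and for $i>N$ the minimum must be $x_i^2$. For fixed $\sigma$ and bounded $\kappa$, the theorem therefore applies, for large $n$, in every situation where the bound \eqref{target} tends to zero.\\

Remark 2. No source condition is hidden in \eqref{small}. Suppose that $\sigma$ is fixed, $\kappa$ is bounded and $A_n^*A_n$ converges strongly to an injective operator. The spectral measures of a fixed $x_0$ with respect to $A_n^*A_n$ then converge weakly to a measure with no atom at $0$. The left-hand side of \eqref{small} is their mass on the interval $(0,\sigma^2\log n/(nr^2))$, so it tends to $0$.\\

Remark 3. The estimator uses $A_n$ and $\sigma$, but no tail parameter and no bound on $\|x^\dagger\|$. The numerical constants in $q$, \eqref{lev} and $r$ have not been optimized.\\

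Theorem \ref{main} follows from a statement with free weights, in which $\kappa$ does not appear. It uses the following condition on the discarded frequencies.\\

B2. $N$ satisfies \eqref{lev}, and $|(I-H)A_nx_0|_\infty\le\theta\sigma/4$.\\

\noindent For a trigonometric basis on a regular grid, $h_N\le2N/n$. One may then take $N$ of order $n/\log n$, whatever the singular values.

\begin{theorem}\label{general}
Assume \emph{B1} and \emph{B2}. For all weights $L_i\ge0$ and every $m\subset\{1,\dots,N\}$,
$$ \E\|\hat x-x^\dagger\|^2\le R(m)+\sum_{i\in m}\big(2(1+\theta)^7L_i+C_\theta\big)\sigma_i^2+8\sum_{i\le N}\sigma_i^2\big(e^{-L_i}+n^{-3}\big). $$
\end{theorem}

We now examine the sharpness of Theorem \ref{main}. For an estimator $\tilde x$ and $x\in(\ker A_n)^\perp$, let $\bar R(x)$ be the supremum of its risk at $x$ over all noise laws allowed by Section \ref{setting} and B1.

Our examples are designs with $d$ replications. Take $\sigma=1$, $\mathcal X=\mathbb R^n$, and $p=\lfloor n/d\rfloor$ disjoint groups $G_i$ of $d$ design points. For $i\le p$, let $u_i=d^{-1/2}\mathds 1_{G_i}$ and $b_i^2=d/n$. Complete the basis arbitrarily, with $b_i^2=1/n$ for $i>p$. Then $1\le\kappa^2\le2$, and for $i\le p$ we have $A_n\phi_i=\mathds 1_{G_i}$ and $\sigma_i^2=1/d$.

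\begin{proposition}\label{lower}
\begin{enumerate}
\item[(a)] For every operator, an estimator such that $\bar R(x)=o(\|x\|^2)$ as $\|x\|\to\infty$ has $\bar R(0)\ge\sum_{i=1}^n\sigma_i^2$.
\item[(b)] Fix $M>0$ and take $d=\lceil M^{-1}\log n\rceil$ and $x=(e^{M/2}-1)^{1/2}\phi_1$. Then $R(m^*)+V(m^*)\log n\to M$, whereas every sequence of estimators with $\bar R(0)=O(1/n)$ has $\liminf_n\bar R(x)\ge e^{M/2}-1$.
\item[(c)] Take $d=\lceil\log^2n\rceil$ and fix $\theta$ and $K_1,K_2,K_3>0$. In each of the following cases, for large $n$, no estimator satisfies \eqref{target} for all signals obeying \eqref{small}:
\begin{enumerate}
\item[(i)] the noise is Gaussian and $K_1<4$;
\item[(ii)] the noise ranges over all centered laws with covariance $I$.
\end{enumerate}
\end{enumerate}
\end{proposition}

Part (a) applies to the estimator of \cite{Rochet}, which stays within a bounded distance of $y^\dagger$. Under B1 alone, its worst risk at the origin is therefore no better than that of least squares. Part (a) also shows that, when $\sum_i\sigma_i^2>K_3/n$, no estimator satisfies \eqref{target} for all signals, even if $K_2$ may grow like $\log\|x^\dagger\|$. By (b), the restriction in Theorem \ref{main} is on the right scale: when the oracle bound is of order $M\sigma^2/\kappa^2$, the risk can be exponential in $M$. By (c), the constant $4$ is optimal and independence cannot be weakened to absence of correlation.

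\section{Regularization with model-dependent weights}\label{weights}

Coordinatewise thresholds charge a logarithm for each coefficient of the oracle. Under Gaussian noise, this charge can be reduced by penalizing whole models \cite{Golubev,CR,JP}. We show that the reduction is also available under B1.

Let $\mathcal M_N$ be the collection of subsets of $\{1,\dots,N\}$. Give each non-empty $m\in\mathcal M_N$ a weight $L(m)\ge0$, and let $S_m$ be the Euclidean unit sphere of $\operatorname{span}\{u_i:i\in m\}$. With $s_m=\sqrt{2L(m)+2|m|\log(5/\theta)}$, define
\begin{equation}\label{taum}
F_m(z)=\max_{u\in S_m}\frac1{s_m}\sum_{j=1}^n\chi\big(s_mu(j)z(j)\big),\qquad \hat\tau(m)=\rho^2\Big(\frac{5s_m}6+F_m(\hat\xi)\Big).
\end{equation}
For $m=\{i\}$, this is \eqref{tau}. Put $L(\emptyset)=\hat\tau(\emptyset)=0$, $\sigma_0=0$ and $m_{\ge k}=m\cap[k,N]$, and set
$$ \Lambda(m)=\sum_{k=1}^N(\sigma_k^2-\sigma_{k-1}^2)L(m_{\ge k}),\qquad \hat P(m)=\rho\sum_{k=1}^N(\sigma_k^2-\sigma_{k-1}^2)\hat\tau(m_{\ge k})^2 . $$
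The random penalty $\hat P$ plays the part of the deterministic risk hulls of \cite{CG,CR}.

A probability vector $\pi$ on $\mathcal M_N$ defines the filter $\lambda_i(\pi)=\min\{1,\rho\sum_{m\ni i}\pi_m\}$, which vanishes for $i>N$. Let $\hat\lambda=\lambda(\hat\pi)$, where $\hat\pi$ minimizes the convex criterion
\begin{equation}\label{crit}
\sum_{i=1}^n(1-\lambda_i(\pi))^2y_i^{\dagger2}+2\rho\sum_{m\in\mathcal M_N}\pi_m\hat P(m).
\end{equation}
All minimizers give the same values $(1-\lambda_i)|y_i^\dagger|$, since otherwise a midpoint would do strictly better. So $\hat x(\hat\lambda)$ is well defined and continuous in $y$. The criterion is a variant of the nonnegative garrote \cite{Breiman} and of Mallows model averaging (see \cite{Peng}). We analyze it through its first-order condition, as is done for aggregation in \cite{Bellec}. Unlike \eqref{est}, this estimator involves $2^N$ models, and we do not claim that it can be computed efficiently.

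\begin{theorem}\label{models}
Assume \emph{B1} and \emph{B2}, and let $\Sigma=\sum_{\emptyset\ne m\in\mathcal M_N}\sigma_{\min m}^2e^{-L(m)}$. For every $m\in\mathcal M_N$,
$$ \E\|\hat x(\hat\lambda)-x^\dagger\|^2\le R(m)+2(1+\theta)^9\Lambda(m)+C_\theta\Big(V(m)+\Sigma+\frac{\sigma_N^2}{n^3}\Big). $$
\end{theorem}

One choice of weights serves for all spectra. For $m=\{i_1>\dots>i_d\}$ with $k=i_1$, take
\begin{equation}\label{L}
L(m)=\log\frac{k\sigma_k^2}{\sigma_1^2}+\sum_{l=1}^d\log\frac{2k}{l}.
\end{equation}

\begin{corollary}\label{cor}
For the weights \eqref{L}, we have $\Sigma\le4\sigma_1^2$ and
\begin{equation}\label{Lambda}
\Lambda(m)=\sum_{l=1}^d\sigma_{i_l}^2\log\frac{2k}{l}+\sigma_k^2\log\frac{k\sigma_k^2}{\sigma_1^2}.
\end{equation}
Suppose moreover that $c_1i^{-a}\le b_i\le c_2i^{-a}$ with $a,c_1,c_2>0$, and take $N$ as in Theorem \ref{main}. Under \emph{B1} and \eqref{small},
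$$ \E\|\hat x(\hat\lambda)-x^\dagger\|^2\le\E\|\hat x_{m^*}-x^\dagger\|^2+C\log\Big(\frac{e\max m^*}{|m^*|}\Big)\sum_{i\in m^*}\sigma_i^2+\frac Cn . $$
Here $C$ depends only on $\theta,a,c_1,c_2,\sigma$ and an upper bound on $\kappa$, and the middle term is zero if $m^*$ is empty.
\end{corollary}

The logarithm thus disappears when the oracle keeps a fixed proportion of the frequencies below its largest one, wherever they are located. For Gaussian noise, the remainder in \cite[Theorem 2.2]{CR} contains $4\sum_l\sigma_{i_l}^2\log(en/l)$, and the factor in front of the oracle risk exceeds one. Within the range allowed by B2, \eqref{Lambda} brings the constant $4$ arbitrarily close to $2$ and replaces $n$ by $\max m$, with leading constant one and only two moments.

\section{Appendix}

\subsection{Technical lemmas}

We write $\|X\|_{L^2}=(\E X^2)^{1/2}$, and we often use $(a+b)^2\le\rho a^2+(\rho/\theta)b^2$.

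\begin{lemma}\label{trim}
Let $z$ have independent centered coordinates with $\sum_j\E z(j)^2\le v$, where $v>0$. For all $w>0$,
$$ \Prob\Big(\Big|\sum_jz(j)-\Gamma(z)\Big|>w\Big)\le3\Big(\frac{4eqv}{w^2}\Big)^q . $$
\end{lemma}

\noindent\textit{Proof.} Let $a=w/(2q)$, let $c(j)$ be the projection of $z(j)$ onto $[-a,a]$, and let $Q=\#\{j:|z(j)|>a\}$. If $Q\le q$, then
$$ 0\le\max_{|J|\le q}\sum_{j\in J}z(j)-\sum_j(z(j)-a)_+\le qa, $$
and the same holds for $-z$. Since $z(j)=c(j)+(z(j)-a)_+-(-z(j)-a)_+$, it follows that $|\sum_jz(j)-\Gamma(z)|\le|\sum_jc(j)|+qa$. Hence, on the event of the lemma, one of the three variables $Q$, $\sum_jc(j)/a$ and $-\sum_jc(j)/a$ exceeds $q$.

As $z(j)$ is centered, $|\E c(j)|\le\E(|z(j)|-a)_+\le\E z(j)^2/a$. For $\mu\ge0$ and $|t|\le1$, we have $e^{\mu t}\le1+\mu t+t^2(e^\mu-1-\mu)$. Therefore
$$ \E e^{\pm\mu c(j)/a}\le1+(e^\mu-1)\E z(j)^2/a^2 . $$
By Markov's inequality, the same bound holds for $\E\exp(\mu\mathds 1\{|z(j)|>a\})$. With $\nu=v/a^2$, each of the three variables thus exceeds $q$ with probability at most $\exp(\nu(e^\mu-1)-\mu q)$. If $\nu\le q$, the choice $e^\mu=q/\nu$ bounds this by $(e\nu/q)^q$, and that bound is trivial if $\nu>q$. Finally, $e\nu/q=4eqv/w^2$. \hfill$\square$

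\begin{lemma}\label{residuals}
Under \eqref{lev}, $|T(z)-T(z')|_\infty\le|z-z'|_\infty/4$ for all $z,z'$. Under \emph{B1} and \emph{B2}, the variable
$$ D=\sqrt n\,\big(|\hat\xi-\xi|_\infty-\theta\big)_+ $$
satisfies $\E D^2\le n^{-3}$.
\end{lemma}

\noindent\textit{Proof.} By the Cauchy--Schwarz inequality, $\Gamma$ is $2\sqrt q$-Lipschitz for $|\cdot|_2$. Since $\sum_jH_{lj}^2=H_{ll}\le h_N$, the map $T$ is $2\sqrt{qh_N}$-Lipschitz for $|\cdot|_\infty$. This constant is at most $2/\sqrt{120}<1/4$.

Let $W=|H\xi-T(\xi)|_\infty$. By \eqref{fixed},
$$ \hat\xi-\xi=\sigma^{-1}(I-H)A_nx_0-\big(H\xi-T(\xi)\big)+\big(T(\hat\xi)-T(\xi)\big). $$
So B2 gives $|\hat\xi-\xi|_\infty\le\frac43(\theta/4+W)$, that is, $D\le\frac43\sqrt n\,(W-w_0)_+$ with $w_0=\theta/2$.

Apply Lemma \ref{trim} to each vector $(H_{lj}\xi(j))_j$, with $v=\theta^2/(120q)$. Since $16e^2<120$, we have $4eqv\le w_0^2/e$. A union bound gives $\Prob(W>w)\le3ne^{-q}(w_0/w)^{2q}$, and so
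$$ \E(W-w_0)_+^2\le\int_{w_0}^\infty2w\,\Prob(W>w)\,dw\le\frac{3nw_0^2e^{-q}}{q-1}. $$
As $w_0\le1/2$ and $q\ge6$, we obtain $\E D^2\le n^2e^{-q}\le n^{-3}$. \hfill$\square$

\begin{lemma}\label{huber}
The function $\chi$ is $1$-Lipschitz, and for all real $w,w'$,
$$ \chi(w)\le\frac{w^2}6,\qquad \chi(w+w')\le\rho\chi(w)+\frac{\rho\,w'^2}{6\theta},\qquad e^{w-\chi(w)}\le1+w+\frac{w^2}3 . $$
\end{lemma}

\noindent\textit{Proof.} Differentiation shows that $\chi$ is $1$-Lipschitz and that $\sqrt\chi$ is $6^{-1/2}$-Lipschitz. This gives the first two inequalities. The function $\log(1+w+w^2/3)-w+w^2/6$ vanishes at $0$ and has derivative $w^3/(9+9w+3w^2)$, so it is non-negative. This is the inequality of \cite{Delyon}, and it proves the last claim for $|w|\le3$. For $w>3$, the left-hand side is $e^{3/2}$ and the right-hand side exceeds $7$. For $w<-3$, the left-hand side is below $1$ and the right-hand side is above $1$. \hfill$\square$

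\begin{lemma}\label{radius}
Assume \emph{B1} and \emph{B2}, and let $m\in\mathcal M_N$ be non-empty. There is a variable $Z_m\ge0$ with $\E Z_m^2\le e^{-L(m)}$ such that
\begin{equation}\label{cover}
\Big(\sum_{i\in m}\frac{\eta_i^2}{\sigma_i^2}\Big)^{1/2}\le\hat\tau(m)+2(Z_m+D).
\end{equation}
Moreover,
\begin{equation}\label{size}
\big(1+\|\hat\tau(m)\|_{L^2}\big)^2\le2\rho^7L(m)+C_\theta|m| .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Write $s,F,L$ for $s_m,F_m,L(m)$, and put $G(z)=F(z)+5s/6$. Thus $\hat\tau(m)=\rho^2G(\hat\xi)$.

\textit{Step 1: from the residuals to the noise.} By Lemma \ref{huber} and the Cauchy--Schwarz inequality, $F$ is $1$-Lipschitz for $|\cdot|_2$. If $|z'|_\infty\le\theta$, the same lemma gives $F(z+z')\le\rho F(z)+\rho\theta s/6$. Since $\rho\theta+5\le5\rho$, this implies $G(z+z')\le\rho G(z)$. Now $\hat\xi-\xi$ is the sum of a vector of maximum norm at most $\theta$ and a vector of Euclidean norm at most $D$. Hence, for every realization,
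\begin{equation}\label{swap}
G(\xi)\le\rho G(\hat\xi)+D,\qquad G(\hat\xi)\le\rho G(\xi)+D .
\end{equation}

\textit{Step 2: proof of \eqref{cover}.} By the usual volume bound, $S_m$ contains a $(\theta/\rho)$-net $\mathcal U$ with at most $(1+2\rho/\theta)^{|m|}\le(5/\theta)^{|m|}$ points. The left-hand side of \eqref{cover} equals $\max_{u\in S_m}u\cdot\xi$, which is at most $(1-\theta/\rho)^{-1}\max_{u\in\mathcal U}u\cdot\xi=\rho\max_{u\in\mathcal U}u\cdot\xi$. Define
$$ Z_m=\max_{u\in\mathcal U}\Big(u\cdot\xi-\frac1s\sum_j\chi\big(su(j)\xi(j)\big)-\frac{5s}6\Big)_+ . $$
For a unit vector $u$, B1 and Lemma \ref{huber} give
$$ \E\exp\Big(s\,u\cdot\xi-\sum_j\chi\big(su(j)\xi(j)\big)\Big)\le\prod_j\Big(1+\frac{s^2u(j)^2}3\Big)\le e^{s^2/3}. $$
Therefore $\Prob(Z_m>w)\le|\mathcal U|e^{-s^2/2-sw}\le e^{-L-sw}$ for $w\ge0$. Since $s^2\ge2\log5>2$, we get $\E Z_m^2\le2e^{-L}/s^2\le e^{-L}$. By \eqref{swap},
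$$ \max_{u\in S_m}u\cdot\xi\le\rho\big(G(\xi)+Z_m\big)\le\rho^2G(\hat\xi)+\rho(D+Z_m), $$
which proves \eqref{cover}.

\textit{Step 3: proof of \eqref{size}.} The map $\chi_s(w)=\chi(sw)/s$ is $1$-Lipschitz and vanishes at $0$. For every unit vector $u$, $\sum_j\E\chi_s(u(j)\xi(j))\le s/6$. Thus $G(\xi)\le s+Y$, where
$$ Y=\max_{u\in S_m}\Big|\sum_j\big(\chi_s(u(j)\xi(j))-\E\chi_s(u(j)\xi(j))\big)\Big| . $$
Let $\omega_j$ be independent random signs, independent of $\xi$. The contraction principle \cite[Theorem 4.12]{LT}, applied with the square function, states that for a bounded set $B\subset\mathbb R^n$ and a $1$-Lipschitz map $f$ with $f(0)=0$,
$$ \E\sup_{z\in B}\Big|\sum_j\omega_jf(z(j))\Big|^2\le4\,\E\sup_{z\in B}\Big|\sum_j\omega_jz(j)\Big|^2 . $$
We symmetrize, and then use this principle conditionally on $\xi$:
\begin{align*}
\E Y^2&\le4\,\E\max_{u\in S_m}\Big|\sum_j\omega_j\chi_s(u(j)\xi(j))\Big|^2\\
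&\le16\sum_{i\in m}\E\Big(\sum_j\omega_ju_i(j)\xi(j)\Big)^2=16|m| .
\end{align*}
By \eqref{swap} and Lemma \ref{residuals},
$$ 1+\|\hat\tau(m)\|_{L^2}\le1+\rho^3\big(s+4\sqrt{|m|}\big)+\rho^2\le\rho^3\sqrt{2L}+C_\theta\sqrt{|m|}. $$
Squaring gives \eqref{size}. \hfill$\square$

\begin{lemma}\label{filter}
Let $\Omega=\max_{m\in\mathcal M_N}\big(\sum_{i\in m}\eta_i^2-\hat P(m)\big)$. For every realization and every $m\in\mathcal M_N$,
$$ \|\hat x(\hat\lambda)-x^\dagger\|^2\le\sum_{i\notin m}x_i^2+\frac\rho\theta\sum_{i\in m}\eta_i^2+\rho\hat P(m)+\rho\,\Omega . $$
\end{lemma}

\noindent\textit{Proof.} Write $\lambda=\hat\lambda$, $p_i=\sum_{m'\ni i}\hat\pi_{m'}$ and $\bar P=\sum_{m'}\hat\pi_{m'}\hat P(m')$. Since $y_i^\dagger=x_i+\eta_i$,
$$ (\lambda_iy_i^\dagger-x_i)^2=\lambda_i\eta_i^2+(1-\lambda_i)x_i^2-\lambda_i(1-\lambda_i)y_i^{\dagger2}. $$
We have $\sum_i\lambda_i\eta_i^2\le\rho\sum_ip_i\eta_i^2\le\rho(\bar P+\Omega)$. The criterion \eqref{crit} is differentiable, because $(1-\lambda_i)^2=(1-\rho p_i)_+^2$. Its derivative at $\hat\pi$ toward the point mass at $m$ is non-negative. Using $\rho p_i(1-\lambda_i)=\lambda_i(1-\lambda_i)$, this reads
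$$ \rho\bar P-\sum_i\lambda_i(1-\lambda_i)y_i^{\dagger2}\le\rho\hat P(m)-\rho\sum_{i\in m}(1-\lambda_i)y_i^{\dagger2}. $$
The three relations bound the loss by
$$ \rho\hat P(m)+\rho\,\Omega+\sum_{i\notin m}(1-\lambda_i)x_i^2+\sum_{i\in m}(1-\lambda_i)\big(x_i^2-\rho y_i^{\dagger2}\big). $$
It remains to use $0\le\lambda_i\le1$ and $x_i^2\le\rho y_i^{\dagger2}+(\rho/\theta)\eta_i^2$. \hfill$\square$

\subsection{Proofs}

\noindent\textbf{Proof of Theorem \ref{general}.} Let $\hat x_i=\langle\hat x,\phi_i\rangle$. For $i>N$, the loss in coordinate $i$ is $x_i^2$. For $i\le N$, we have
$$ |\hat x_i-x_i|\le|\eta_i|+\sigma_i\hat\tau_i,\qquad |\hat x_i-x_i|\le\max\big\{|x_i|,(|\eta_i|-\sigma_i\hat\tau_i)_+\big\}. $$
The first bound is immediate. For the second, suppose by symmetry that $x_i\ge0$. If $\hat x_i\in[0,x_i]$, the error is at most $x_i$, and otherwise it equals $|\eta_i|-\sigma_i\hat\tau_i$.

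Apply Lemma \ref{radius} to the singleton $\{i\}$ with weight $L_i$. For $i\in m$, the first bound and \eqref{size} give
$$ \E(\hat x_i-x_i)^2\le\sigma_i^2\big(1+\|\hat\tau_i\|_{L^2}\big)^2\le\sigma_i^2(2\rho^7L_i+C_\theta). $$
For $i\le N$ outside $m$, the second bound, \eqref{cover} and Lemma \ref{residuals} give
$$ \E(\hat x_i-x_i)^2\le x_i^2+4\sigma_i^2\,\E(Z_{\{i\}}+D)^2\le x_i^2+8\sigma_i^2(e^{-L_i}+n^{-3}). $$
Summation over $i$ completes the proof. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{main}.} Since $q\le6\log n$, \eqref{deloc} gives $qh_N\le6\kappa^2r^2/\sigma^2\le\theta^2/120$. By \eqref{small},
\begin{equation}\label{B2holds}
|(I-H)A_nx_0|_\infty=\Big|A_n\sum_{i>N}x_i\phi_i\Big|_\infty\le\kappa r\le\frac{\theta\sigma}4 .
\end{equation}
So B2 holds, and we apply Theorem \ref{general} with $m=m^*\cap[1,N]$. For $i\le N$, we have $\sigma_i^2\le1$, $L_i\le2\log n$ and $\sigma_i^2e^{-L_i}\le n^{-2}$. The last sum in Theorem \ref{general} therefore contributes at most $8(n^{-1}+n^{-2})\le11/n$. Each $i\in m^*\setminus m$ contributes $x_i^2\le r^2<\sigma_i^2\log n$ to $R(m)$, which is covered by the term $4\rho^7\sigma_i^2\log n$ of the claimed bound. \hfill$\square$\\

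\noindent\textbf{Proof of Proposition \ref{lower}.} By Jensen's inequality, it is enough to consider non-randomized estimators $\tilde x=\tilde x(y)$. For $a\ge1$, let $\nu_a$ be the law with mass $1/(2a^2)$ at each of $\pm a\sigma$ and the remaining mass at $0$. It is centered with variance $\sigma^2$. Taking independent errors of law $\nu_a$ and letting $a\to\infty$, we find
\begin{equation}\label{noiseless}
\|\tilde x(A_nx)-x\|^2\le\bar R(x).
\end{equation}

(a) Let $(\delta_j)$ be the canonical basis of $\mathbb R^n$. By \eqref{noiseless}, $\tilde x(\pm a\sigma\delta_j)=\pm a\sigma A_n^\dagger\delta_j+o(a)$. With errors of law $\nu_a$,
$$ \bar R(0)\ge\frac{(1-a^{-2})^{n-1}}{2a^2}\sum_{j=1}^n\big(\|\tilde x(a\sigma\delta_j)\|^2+\|\tilde x(-a\sigma\delta_j)\|^2\big). $$
As $a\to\infty$, the right-hand side tends to $\sigma^2\sum_j\|A_n^\dagger\delta_j\|^2=\E\|A_n^\dagger\varepsilon\|^2=\sum_i\sigma_i^2$.

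(b) For large $n$, $m^*=\{1\}$ and $R(m^*)=V(m^*)=1/d$, which gives the first claim. On $G_1$, let each error equal $x_1$ with probability $1/(1+x_1^2)=e^{-M/2}$, and $-1/x_1$ otherwise. This law is centered with variance $1$. Elsewhere use $\nu_a$, and let $a\to\infty$. Under the zero signal, the probability that $y=A_nx$ tends to $e^{-Md/2}\ge e^{-M/2}n^{-1/2}$. Hence
$$ \|\tilde x(A_nx)\|^2\le e^{M/2}\sqrt n\,\bar R(0)\longrightarrow0, $$
and \eqref{noiseless} gives $\liminf_n\bar R(x)\ge\|x\|^2$.

(c) For large $n$ we have $N=p$, so every multiple of $\phi_i$ with $i\le p$ obeys \eqref{small}. Suppose that \eqref{target} holds for infinitely many $n$. The risk at the origin is then at most $K_3/n$.

In case (i), write $\E_x$ for the expectation under the signal $x$. Some $i\le p$ satisfies $\E_0\tilde x_i^2\le K_3/(np)$. Choose $K_1/2<\alpha<\alpha'<2$ and $x=\sigma_i\sqrt{2\alpha\log n}\,\phi_i$. Under $x$, the log-likelihood ratio with respect to the zero signal is normal with mean $\alpha\log n$ and variance $2\alpha\log n$. So the event $E$ that the ratio is at most $n^{\alpha'}$ has probability tending to $1$, and
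$$ \E_x(\tilde x_i^2\mathds 1_E)\le K_3n^{\alpha'}/(np)=o(\sigma_i^2). $$
Thus $\tilde x_i/x_i\to0$ in probability, and the risk at $x$ is at least $(2\alpha-o(1))\sigma_i^2\log n$. The right-hand side of \eqref{target} is $(K_1+o(1))\sigma_i^2\log n$, a contradiction.

In case (ii), \eqref{target} and \eqref{noiseless} give $\|\tilde x(A_n\phi_1)-\phi_1\|^2=O(1/\log n)$. Let $\varepsilon$ equal each of $\pm A_n\phi_1=\pm\sqrt d\,u_1$ with probability $1/(4d)$. With the remaining probability, let it be centered Gaussian with covariance $(I-u_1u_1'/2)/(1-1/(2d))$. This noise is centered with covariance $I$. The risk at the origin is at least $(1-o(1))/(4d)$, which exceeds $K_3/n$ for large $n$. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{models}.} For every $m\in\mathcal M_N$,
$$ \sum_{i\in m}\eta_i^2=\sum_{k=1}^N(\sigma_k^2-\sigma_{k-1}^2)\sum_{i\in m_{\ge k}}\frac{\eta_i^2}{\sigma_i^2}, $$
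and the increments $\sigma_k^2-\sigma_{k-1}^2$ are non-negative. By \eqref{cover}, the inner sum is at most
$$ \rho\,\hat\tau(m_{\ge k})^2+\frac{16}\theta\Big(D^2+\sum_{\emptyset\ne m'\subset[k,N]}Z_{m'}^2\Big). $$
Summing over $k$, we obtain
$$ \Omega\le\frac{16}\theta\Big(\sigma_N^2D^2+\sum_{\emptyset\ne m'\in\mathcal M_N}\sigma_{\min m'}^2Z_{m'}^2\Big), $$
so that $\E\Omega\le16\theta^{-1}(\sigma_N^2n^{-3}+\Sigma)$. Since $\sum_k(\sigma_k^2-\sigma_{k-1}^2)|m_{\ge k}|=V(m)$, \eqref{size} gives $\E\hat P(m)\le2\rho^8\Lambda(m)+C_\theta V(m)$. We conclude by taking expectations in Lemma \ref{filter}. \hfill$\square$\\

\noindent\textbf{Proof of Corollary \ref{cor}.} At most $k^{d-1}/(d-1)!$ models have size $d$ and maximum $k$. Hence
$$ \Sigma\le\sum_{k\ge1}\frac{\sigma_1^2}k\sum_{d\ge1}\frac{k^{d-1}}{(d-1)!}\,\frac{d!}{(2k)^d}=\sum_{k\ge1}\frac{2\sigma_1^2}{k^2}\le4\sigma_1^2 . $$
Every non-empty $m_{\ge j}$ has the same maximum $k$ as $m$, and its weight contains the term $\log(2k/l)$ exactly when $j\le i_l$. This proves \eqref{Lambda}.

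For a non-empty $m\subset\{1,\dots,n\}$ with maximum $k$, size $d$ and $V=V(m)$, put
$$ \Phi(m)=V\log\frac{e^2k\sigma_k^2}{V}. $$
The partial sums $w_l=(\sigma_{i_1}^2+\dots+\sigma_{i_l}^2)/V$ satisfy $w_l\le l\sigma_k^2/V$. With $w_0=0$, we also have $\sum_l(w_l-w_{l-1})\log(1/w_l)\le\int_0^1\log(1/w)\,dw=1$. Therefore $\sum_l\sigma_{i_l}^2\log(2k/l)\le\Phi(m)$. Moreover, as $\sigma_k^2\le V\le k\sigma_k^2$,
\begin{equation}\label{top}
\sigma_k^2\log(ek)=\sigma_k^2\log\frac{ek\sigma_k^2}V+\sigma_k^2\log\frac V{\sigma_k^2}\le\Phi(m).
\end{equation}
Under polynomial decay, $k\sigma_k^2\le C\sigma_1^2k^{2a+1}$ and $V\ge C^{-1}\sigma_1^2d^{2a+1}$. It follows that $\Phi(m)\le CV\log(ek/d)$, and that $\Lambda(m)\le C\Phi(m)$ if $m\in\mathcal M_N$. Set $\Phi(\emptyset)=0$. Then $\Phi$ is non-decreasing for inclusion, because $v\mapsto v\log(e^2S/v)$ increases on $(0,S]$.

Condition B2 holds by Theorem \ref{main} and \eqref{B2holds}. Apply Theorem \ref{models} with $m=m^*\cap[1,N]$. Since $\sigma_1^2\le C/n$ and $\sigma_N^2\le1$, the risk is at most $R(m)+C\Phi(m^*)+C/n$. If $m=m^*$, the proof is complete. Otherwise $k=\max m^*>N$, so $\sigma_k^2\log n>r^2$. This implies $k^{2a}\ge C^{-1}n/\log n$, and hence $\log n\le C\log(ek)$. By \eqref{small} and \eqref{top},
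$$ R(m)-R(m^*)\le r^2<\sigma_k^2\log n\le C\Phi(m^*), $$
which gives the result in this case as well. \hfill$\square$

\end{document}
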